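# A short proof of strong convergence of a modified subgradient extragradient algorithm for pseudomonotone equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Yin and Liu for their inertial viscosity subgradient extragradient algorithm in a real Hilbert space, under their parameter conditions. The bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first argument and convex on the whole space in its second. The mapping $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and a common solution exists. The proof rests on one inequality for the unsquared distance to the limit. It needs no preliminary proof that the iterates are bounded and no auxiliary lemma on real sequences. Demiclosedness and convexity on the whole space are used in the original proof but are not among its printed hypotheses. Two examples show that neither can be omitted.

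**Keywords:** Subgradient extragradient method; Viscosity method; Strong convergence; Pseudomonotone equilibrium problem; Quasi-nonexpansive mapping

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given a bifunction $f:H\times H\to\mathbb R$ and a mapping $U:H\to H$, we consider the problem

$$\text{find } p\in C \text{ with } Up=p \text{ and } f(p,y)\ge 0 \text{ for all } y\in C. \tag{1.1}$$

The inequality alone is the equilibrium problem [1], whose solutions in $C$ form the set $EP(f)$. The solution set of (1.1) is thus $\Omega=EP(f)\cap Fix(U)$.

Pseudomonotone equilibrium problems can be solved by the extragradient method [2]. Its subgradient version, which comes from variational inequalities [3], carries out the second minimization on a half-space [4, 5]. Strong convergence is usually obtained by adding an anchor [6] or a viscosity term [7, 8]. Yin and Liu [9] combined these devices with inertia and an adaptive step size. Their main result [9, Theorem 3.1] asserts strong convergence to a point of $\Omega$.

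Proofs of such results commonly have three stages. One bounds the iterates by induction, derives a second recursion for the squared distance to the limit, and applies a lemma on real sequences. The lemma used in [9] is due to Saejung and Yotkaew [10]; related tools are those of Xu [11], Maingé [12], and He and Yang [13]. One may instead reduce the problem to a general theorem on strongly quasi-nonexpansive sequences of mappings [14, 15], but the work is then done in that theorem. Recent direct arguments appear in Barros et al. [16], for Halpern's iteration in finite dimensions, and in Sulaver [17, Lemmas 2.1 and 2.2], for a viscosity resolvent iteration without inertia. The latter is the shortest self-contained argument we know and the closest to ours. It also has all three stages.

We replace the three stages by one argument. For the expected limit $p$, the viscosity weights $\alpha_n$ and a fixed $\eta>0$, we show that for every $\varepsilon>0$,

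$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ (1-\eta\alpha_n)\|x_n-p\|\}\quad\text{for all large } n.$$

At an index where this fails, we pair the iteration with the *unit* vector in the direction of $x_{n+1}-p$. The resulting inequality (3.5) has a right side that is bounded before anything is known about the iterates. Along the failing indices it gives, in turn, boundedness, vanishing residuals and a contradiction. Since the distances are not squared, inertia costs one triangle inequality.

Several ingredients are borrowed. Examining the indices where the distance fails to decrease is Maingé's idea [12]. Pairing the iteration with $x_{n+1}-p$ is familiar from viscosity theory [8]. Division of the descent term by $\alpha_n$ along an exceptional subsequence occurs in [17]. Our contribution is the normalized inequality (3.5), used so that the induction, the squared recursion and the sequence lemma all become unnecessary.

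Section 2 collects elementary facts, and Section 3 contains the algorithm and the proof. Section 4 shows that the statement printed in [9] is false without two hypotheses that its proof uses.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A limit *along* an infinite set $J\subset\mathbb N$ is taken as $n\to\infty$ with $n\in J$. For $x,y,z\in H$ and $t\in\mathbb R$,

$$2\langle x-z,y-z\rangle=\|x-z\|^2+\|y-z\|^2-\|x-y\|^2, \tag{2.1}$$

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

If $g$ is convex on a convex set $K$ and $z$ minimizes $g+\frac12\|\cdot-w\|^2$ over $K$, then

$$g(x)-g(z)\ge\langle w-z,x-z\rangle\quad\text{for all } x\in K. \tag{2.3}$$

To see this, compare the values at $z$ and $z+t(x-z)$, use convexity, divide by $t$ and let $t\downarrow0$. For $g=0$, (2.3) is the usual inequality for the metric projection $P_K$ onto a nonempty closed convex set. This projection is nonexpansive.

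The normal cone to $C$ at $y\in C$ and the subdifferential of $f(w,\cdot)$ at $y$ are

$$N_C(y)=\{v:\langle v,x-y\rangle\le0\ \ \forall x\in C\},$$

$$\partial_2f(w,y)=\{v: f(w,x)-f(w,y)\ge\langle v,x-y\rangle\ \ \forall x\in H\}.$$

**Definition 2.1** The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type* on $H$ if there are $c_1,c_2>0$ such that

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\text{for all }x,y,z\in H.$$

**Definition 2.2** The mapping $U$ is *quasi-nonexpansive* if $Fix(U)\ne\varnothing$ and $\|Ux-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(U)$. The mapping $I-U$ is *demiclosed at zero* if $z_n\rightharpoonup q$ and $z_n-Uz_n\to0$ imply $Uq=q$.

## 3 The convergence of the algorithm

We work under the following conditions. The contraction, which shares the letter $f$ with the bifunction in [9], is called $h$ here.

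**Condition (A):**

- (A1) $f$ is pseudomonotone on $C$, and $f(x,x)=0$ for $x\in C$.
- (A2) For each $x\in H$, $f(x,\cdot)$ is convex on $H$ and subdifferentiable on $C$.
- (A3) If $y_n,x\in C$ and $y_n\rightharpoonup q$, then $\limsup_n f(y_n,x)\le f(q,x)$.
- (A4) $f$ is of Lipschitz type on $H$.

**Condition (B):**

- (B1) $U$ is quasi-nonexpansive, and $I-U$ is demiclosed at zero.
- (B2) $h:H\to H$ is a contraction with constant $\kappa\in[0,1)$.

**Condition (C):**

- (C1) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$.
- (C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.
- (C4) $e_n\ge0$ and $e_n/\alpha_n\to0$.

**Algorithm 3.1** (Yin and Liu [9])

**(Step 0)** Fix $x_0,x_1\in C$, $\mu,\delta\in(0,1)$, $\lambda_1>0$, and numbers $\rho_n\ge0$ with $\sum_n\rho_n<\infty$. Repeat Steps 1–4 for $n=1,2,\dots$

**(Step 1)** Take $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le e_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

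**(Step 2)** Compute

$$y_n=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda_nf(w_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**(Step 3)** Take $v_n\in\partial_2f(w_n,y_n)$ with $w_n-\lambda_nv_n-y_n\in N_C(y_n)$. Put $T_n=\{x\in H:\langle w_n-\lambda_nv_n-y_n,x-y_n\rangle\le0\}$ and compute

$$z_n=\operatorname*{arg\,min}_{z\in T_n}\Big\{\delta\lambda_nf(y_n,z)+\tfrac12\|w_n-z\|^2\Big\}.$$

**(Step 4)** Put $x_{n+1}=\alpha_nh(x_n)+\beta_nz_n+\gamma_nUz_n$. With

$$R_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2,\qquad D_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),$$

put

$$\lambda_{n+1}=\begin{cases}\min\{\mu R_n/(2D_n),\ \lambda_n+\rho_n\},&D_n>0,\\ \lambda_n+\rho_n,&D_n\le0.\end{cases}$$

**Remark 3.1** In [9], the condition on $U$ omits demiclosedness, which is invoked in the proof of Lemma 3.3 there. Likewise (A2) is printed with convexity on $C$, while the proof of Lemma 3.2 there uses (2.3) on $T_n$ and the subgradient inequality on $H$. The conditions above are the ones those proofs use.

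The algorithm in [9] also imposes a further upper bound on $\theta_n$ and stops when $y_n=w_n$. We need neither rule, so every infinite sequence it generates is covered.

From now on, Conditions (A)–(C) hold, $\Omega\neq\varnothing$, and the sequences are generated by Algorithm 3.1.

**Remark 3.2** It is classical that $\Omega$ is closed and convex, so that $P_\Omega$ is defined. We recall why. The set $Fix(U)$ is the intersection over $x\in H$ of the sets $\{q:\|Ux-q\|\le\|x-q\|\}$; for one inclusion take $x=q$. Each of these sets is a closed half-space or $H$.

The set $EP(f)$ is closed by (A3). By (A1) it lies in the convex set $M=\{q\in C:f(y,q)\le0\ \forall y\in C\}$. Minty's argument gives the reverse inclusion. For $q\in M$, $x\in C$ and $q_t=q+t(x-q)$ with $0<t<1$,

$$0=f(q_t,q_t)\le tf(q_t,x)+(1-t)f(q_t,q)\le tf(q_t,x),$$

and letting $t\downarrow0$ in (A3) yields $f(q,x)\ge0$.

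The first lemma is the usual extragradient computation [2, 4, 5, 9]. We keep the term $f(y_n,x)$, so that the same estimate gives descent and identifies weak limits.

**Lemma 3.1** The sequence $\{\lambda_n\}$ has a positive limit. With $\sigma=\delta(1-\mu)/2$, there is $N$ such that

$$\|z_n-x\|^2+\sigma R_n\le\|w_n-x\|^2+2\delta\lambda_nf(y_n,x)\quad\text{for all }n\ge N,\ x\in C. \tag{3.1}$$

**Proof** By (A4), $D_n\le cR_n$ with $c=\max\{c_1,c_2\}$, so $\lambda_n\ge\min\{\lambda_1,\mu/(2c)\}$ for all $n$. Since $\lambda_n+\sum_{k\ge n}\rho_k$ is nonincreasing, $\{\lambda_n\}$ has a positive limit. Step 4 gives $2\lambda_{n+1}D_n\le\mu R_n$, and $\lambda_n/\lambda_{n+1}\to1$. Hence there is $N$ with

$$2\lambda_nD_n\le\tfrac{1+\mu}{2}R_n\quad\text{for all } n\ge N. \tag{3.2}$$

Let $x\in C$, and note that $C\subset T_n$ by the choice of $v_n$. From (2.3),

$$\delta\lambda_n\big(f(y_n,x)-f(y_n,z_n)\big)\ge\langle w_n-z_n,x-z_n\rangle .$$

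Because $v_n$ is a subgradient and $z_n\in T_n$,

$$\lambda_n\big(f(w_n,z_n)-f(w_n,y_n)\big)\ge\lambda_n\langle v_n,z_n-y_n\rangle\ge\langle w_n-y_n,z_n-y_n\rangle .$$

Add these inequalities with weights $2$ and $2\delta$, and expand by (2.1):

$$2\delta\lambda_n\big(f(y_n,x)+D_n\big)\ge\|z_n-x\|^2-\|w_n-x\|^2+\delta R_n+(1-\delta)\|w_n-z_n\|^2 .$$

Dropping the last term and using (3.2) gives (3.1). ∎

Put $u_n=(\beta_nz_n+\gamma_nUz_n)/(1-\alpha_n)$, so that $x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)u_n$. The next lemma is a form of strong quasi-nonexpansiveness, as in [14, 15], for the passage from $w_n$ to $u_n$.

**Lemma 3.2** Let $p\in\Omega$ and $d_n=\|w_n-p\|-\|u_n-p\|$. Then $d_n\ge0$ for $n\ge N$. If $d_n\to0$ and $w_n\rightharpoonup q$ along an infinite set $J$, then $q\in\Omega$ and $u_n-w_n\to0$ along $J$.

**Proof** By (2.2) and (B1), $\|u_n-p\|^2\le\|z_n-p\|^2-\beta_n\gamma_n\|z_n-Uz_n\|^2$. By (A1), $f(y_n,p)\le0$. Thus (3.1) with $x=p$ gives, for $n\ge N$,

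$$\sigma R_n+\beta_n\gamma_n\|z_n-Uz_n\|^2\le\|w_n-p\|^2-\|u_n-p\|^2\le2d_n\|w_n-p\|. \tag{3.3}$$

The first of these inequalities shows that $d_n\ge0$.

Now take limits along $J$. There $\{w_n\}$ is bounded, and $\liminf\beta_n\gamma_n>0$ by (C1)–(C3). So (3.3) shows that $w_n-y_n$, $y_n-z_n$ and $z_n-Uz_n$ tend to $0$. Consequently $u_n-w_n\to0$, $y_n\rightharpoonup q$ and $z_n\rightharpoonup q$. Hence $q\in C$, and $Uq=q$ by demiclosedness. For $x\in C$, (3.1) gives

$$2\delta\lambda_nf(y_n,x)\ge\|z_n-x\|^2-\|w_n-x\|^2\to0 .$$

Since $\lim\lambda_n>0$, (A3) yields $f(q,x)\ge0$. ∎

**Theorem 3.1** Assume Conditions (A), (B), (C) and $\Omega\ne\varnothing$. Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega h(p)$.

**Proof** The contraction $P_\Omega\circ h$ has a unique fixed point $p$. Put

$$b=h(p)-p,\qquad a_n=\|x_n-p\|,\qquad \eta=(1-\kappa)/2,$$

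and let $d_n$ be as in Lemma 3.2. By (2.3) with $g=0$, we have $\langle b,q-p\rangle\le0$ for all $q\in\Omega$.

Fix $\varepsilon>0$. We claim that there is $m$ such that

$$a_{n+1}\le\max\{\varepsilon,\ (1-\eta\alpha_n)a_n\}\quad\text{for all }n\ge m. \tag{3.4}$$

This proves the theorem. Indeed, it gives $a_{n+1}\le\max\{\varepsilon,\ a_m\prod_{k=m}^n(1-\eta\alpha_k)\}$, and the product tends to $0$ by (C2).

Suppose that the inequality in (3.4) fails on an infinite set $J$ of indices $n\ge N$. For $n\in J$, take the inner product of

$$x_{n+1}-p=\alpha_n\big(h(x_n)-h(p)\big)+(1-\alpha_n)(u_n-p)+\alpha_nb$$

with the unit vector $\xi_n=(x_{n+1}-p)/a_{n+1}$. Since $\|u_n-p\|=\|w_n-p\|-d_n\le a_n+e_n-d_n$, we obtain

$$(1-\eta\alpha_n)a_n<a_{n+1}\le(1-2\eta\alpha_n)a_n+e_n-(1-\alpha_n)d_n+\alpha_n\langle b,\xi_n\rangle .$$

Therefore

$$\eta a_n+\frac{1-\alpha_n}{\alpha_n}\,d_n<\frac{e_n}{\alpha_n}+\langle b,\xi_n\rangle\quad\text{for all }n\in J. \tag{3.5}$$

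All bounds and limits below are along $J$. The right side of (3.5) is at most $\|b\|+o(1)$, and both terms on the left are nonnegative. Hence $\{x_n\}$ is bounded and $d_n\to0$. After shrinking $J$ we may assume $x_n\rightharpoonup q$. Since $w_n-x_n\to0$, Lemma 3.2 gives $q\in\Omega$ and $u_n-x_n\to0$. Thus

$$x_{n+1}-x_n=\alpha_n\big(h(x_n)-x_n\big)+(1-\alpha_n)(u_n-x_n)\to0 .$$

It follows that $\langle b,x_{n+1}-p\rangle\to\langle b,q-p\rangle\le0$. As $a_{n+1}>\varepsilon$, we get $\limsup\langle b,\xi_n\rangle\le0$, and (3.5) now forces $a_n\to0$. But then $\varepsilon<a_{n+1}\le a_n+\|x_{n+1}-x_n\|\to0$, a contradiction. ∎

**Remark 3.3** Step 1 enters the proof only through $\|w_n-x_n\|\le e_n$. The theorem therefore holds for any points $w_n$ obeying this bound, including those produced by multi-step inertia. The proof also allows $\delta=1$.

## 4 Examples

We show that neither hypothesis discussed in Remark 3.1 can be left out. In both examples $H=\mathbb R$, $h\equiv1$, $\mu\in(0,1)$ is arbitrary, and

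$$\theta_n=\rho_n=0,\quad \lambda_1=1,\quad \delta=\tfrac1{10},\quad \alpha_n=\tfrac1{n+1},\quad e_n=\alpha_n^2,\quad \beta_n=\gamma_n=\tfrac{1-\alpha_n}2 .$$

Thus $w_n=x_n$ and $0<\lambda_n\le1$. In both examples $y_n\ne w_n$ for all $n$, so the stopping test of [9] is never met.

**Example 4.1** (No demiclosedness.) Let $C=\mathbb R$ and $f(x,y)=F(x)(y-x)$, where $F(x)=\max\{x-1,0\}$. Since $F$ is monotone and $1$-Lipschitz, Condition (A) holds with $c_1=c_2=\frac12$. Define $Ux=0$ for $x\le1$ and $Ux=(x+1)/2$ for $x>1$. Then $U$ is quasi-nonexpansive and $\Omega=Fix(U)=\{0\}$.

Start from $x_0=x_1=2$. If $x_n>1$, then $T_n=\mathbb R$ and

$$y_n-1=(1-\lambda_n)(x_n-1),\qquad z_n-1=\big(1-\delta\lambda_n(1-\lambda_n)\big)(x_n-1)>0 .$$

So $Uz_n>1$ and $x_{n+1}>1$. Hence $\{x_n\}$ does not converge to $0$.

**Example 4.2** (Convexity on $C$ only.) Let $C=(-\infty,0]$, $U=I$ and $f(x,y)=g(y)-g(x)$, where $g(x)=-x$ for $x\le0$ and $g(x)=\max\{1,x\}$ for $x>0$. All conditions hold, except that $f(x,\cdot)$ is convex on $C$ but not on $H$. Here $\Omega=\{0\}$, $D_n=0$ and $\lambda_n=1$.

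Whenever $|x_n|\le1$, we have $y_n=0$. Since $g\ge|\cdot|$, we may then choose $v_n=x_n$, which gives $T_n=\mathbb R$. Starting from $x_0=x_1=-\frac1{10}$, we find $z_1=0$ and $x_2=\frac12$.

Suppose $x_n\in[\frac12,1]$. The function $\frac1{10}g(z)+\frac12(z-x_n)^2$ is at least $\frac18$ for $z\le0$. For $z>0$ it is at least $\frac1{10}$, with equality exactly at $z=x_n$. So $z_n=x_n$ and $x_{n+1}=\alpha_n+(1-\alpha_n)x_n\in[\frac12,1]$. Again $\{x_n\}$ does not converge to $0$.

## 5 Conclusions

We have proved the theorem of Yin and Liu under the hypotheses used in its original proof, and have shown that the two hypotheses missing from its printed statement cannot be omitted. Once the standard extragradient estimates are in place, strong convergence follows from inequality (3.5). The only outside tools are the contraction principle and elementary Hilbert space facts about projections and weak convergence.
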